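# The Cost of Duplicate Solutions in Branch-and-Bound for the Random Bounded Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard 0-1 transformation of a bounded knapsack problem represents some solutions several times. Vanderbeck's multiple-class transformation does not. We determine what the duplicates cost on random instances with $n$ item types, real profits and weights drawn uniformly from a suitable convex region, and upper bounds that do not grow with $n$. With high probability, the smallest branch-and-bound tree that uses variable branching and LP bounds has $n^{\theta+o(1)}$ nodes, and best-bound search attains this size. The exponent is $1$ for the multiple-class form. When every upper bound equals $b$ and is split into 0-1 items of multiplicities $m_1,\dots,m_k$, it is
$$\theta=\Big(\frac{b+1}{2b}\sum_j\frac1{m_j}\Big)^{1/2}.$$
For the standard transformation, $\theta>1$ unless $b+1$ is a power of two. The largest value is $5/4$, reached only at $b=4$. We also find the splitting that minimizes $\theta$. Its exponent tends to $1$ as $b$ grows, whereas the standard exponent tends to $\sqrt{3/2}$ along the powers of two.

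**Keywords:** Knapsack problem, branch-and-bound, 0-1 transformation, probabilistic analysis.

## 1 Introduction

The bounded knapsack problem is
$$z_{IP}=\max\Big\{\sum_{i=1}^n p_iy_i:\ \sum_{i=1}^n w_iy_i\le W,\ 0\le y_i\le b_i,\ y\in\mathbb Z^n\Big\}.\tag{1}$$
We call each index $i$ a *class*. A variable with bound $b$ is often replaced by $k=\lfloor\log_2b\rfloor+1$ binary variables. The *standard* transformation (Martello and Toth, 1990) gives them the multiplicities $1,2,\dots,2^{k-2}$ and $b+1-2^{k-1}$. Unless $b+1$ is a power of two, some values then have two representations.

Vanderbeck (2002) proposed to use the multiplicities $1,2,\dots,2^{k-1}$ and to keep the bound as a constraint. He showed that the LP relaxation of this duplicate-free model is still solved greedily. On random instances he measured trees that were 10 to 58 percent smaller, but the gain declined with $n$. We ask how much the duplicates cost when $n$ is large, and how this depends on the bounds.

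A *form* of (1) specifies, for each bound $b$, a substitution $y=\sum_jm_jx_j$ with $x$ in a finite set $X_b$. We allow two descriptions.

- In a *box* description, $X_b$ consists of the integer vectors with $0\le x_j\le u_j$. The $m_j$ and $u_j$ are positive integers, $\sum_jm_ju_j=b$, and every total $0,\dots,b$ occurs. It is a *pure 0-1* description if all $u_j=1$. Formulation (1) is the case of one variable with $m_1=1$ and $u_1=b$.
- In the *multiple-class* description, $m_j=2^{j-1}$ and $X_b=\{x\in\{0,1\}^k:\sum_jm_jx_j\le b\}$. The inequality is part of the LP relaxation.

Define
$$P_b(q)=\sum_{x\in X_b}q^{\sum_jm_jx_j},\qquad \alpha_b=\frac6{\pi^2}\int_0^\infty\ln P_b(e^{-t})\,dt .$$
For a box, $P_b(q)=\prod_j(1-q^{m_j(u_j+1)})/(1-q^{m_j})$. For the multiple-class description, $P_b(q)=1+q+\dots+q^b$. Since $-\int_0^\infty\ln(1-e^{-mt})\,dt=\pi^2/(6m)$, we get respectively
$$\alpha_b=\sum_j\frac{u_j}{(u_j+1)\,m_j}\qquad\text{and}\qquad\alpha_b=\frac b{b+1}.\tag{2}$$

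Random instances are generated as follows.

- The pairs $(w_i,p_i)$ are independent and uniform on a compact convex set $Q\subset\mathbb R^2_+$ that contains a square $[0,a]^2$ with $a>0$.
- The $b_i$ are independent copies of a random variable $b$ with values in $\{1,\dots,B\}$, and are independent of the pairs.
- The capacity is $W=\gamma\sum_iw_i$, where $0<\gamma<\mathbb E\,b$.

The set $Q$, the law of $b$ and the constant $\gamma$ are fixed as $n\to\infty$. The real-valued version of Vanderbeck's uncorrelated instances has $Q=[0,1]^2$, $b$ uniform on $\{5,\dots,10\}$ and $\gamma=1/4$. A strip around the diagonal gives weakly correlated instances.

The *exponent* of a form is
$$\theta=\left(\frac{\mathbb E\,\alpha_b}{\mathbb E\,[\,b/(b+1)\,]}\right)^{1/2}.\tag{3}$$
Every coefficient of $P_b$ up to degree $b$ is at least $1$. Hence $\theta\ge1$, with equality exactly when there are no duplicates for any bound of positive probability.

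Section 2 discusses earlier work. Section 3 proves that, in this model, the smallest tree based on variable branching and LP bounds has $n^{\theta+o(1)}$ nodes with high probability. Section 4 evaluates $\theta$ and finds the best pure 0-1 form.

## 2 Motivations

Whether (1) should be solved directly or in a 0-1 form is an old question (Pisinger, 2000; Vanderbeck, 2002). For general integer programs, Owen and Mehrotra (2002) showed that binary expansions can enlarge the tree. Dash, Günlük and Hildebrand (2018) gave instances where binary variables make it smaller. These results do not measure the effect of duplicates on typical instances.

For the uniform random 0-1 knapsack problem, Lueker (1982) and Goldberg and Marchetti-Spaccamela (1984) established the order $\log^2n/n$ of the integrality gap. Dyer and Frieze (1989) extended the upper bound to several constraints. Dey, Dubey and Molinaro (2023) deduced that best-bound search builds a tree of polynomial size with good probability. Borst, Dadush, Huiberts and Tiwari (2023) sharpened that analysis and extended it to other distributions. These tree estimates are upper bounds whose exponents are not sharp, and they assume independent items. To separate two forms we need exact exponents, a lower bound for every branching rule, and items that are multiples of one another.

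Several of our tools come from this literature. We charge nodes to points of small reduced cost, as Dey, Dubey and Molinaro do, and bound the number of such points by an exponential moment, as Borst et al. do. The second moment method for filling the knapsack goes back to Lueker. Counting with a product measure is standard for integer partitions (Fristedt, 1993). Showing that each leaf contains few points of a large family is the approach of Chvátal (1980).

Our lower bound concerns trees. Dynamic programs that discard dominated states merge duplicates and are not subject to it. Examples are the core algorithm analysed by Beier and Vöcking (2004) and the solver of da Silva, de Queiroz and Schouery (2026).

## 3 The Size of the Smallest Branch-and-Bound Tree

A *node* is a box of bounds on the variables $x$. Branching splits the integer range of one variable into two nonempty intervals. A tree is *complete* if the LP relaxation of every leaf is infeasible or has value at most $z_{IP}$. Any algorithm that branches on variables and prunes by LP bound, infeasibility or integrality produces a complete tree.

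Both descriptions have two properties that we use repeatedly. First, $P_b$ is palindromic with constant term $1$. Second, if a box meets $X_b$, then the intersection has a unique *lightest* and a unique *heaviest* element, that is, a unique element of least total and one of greatest total.

For the upper bound we consider two rules for choosing a class. Within the chosen class, any unfixed variable may be used in a box description. In the multiple-class description we use the unfixed variable of largest multiplicity.

At a feasible node, the LP then lets each total $y_i$ range over an interval whose ends are the totals of the lightest and heaviest elements. For the multiple-class description this interval is $[f,\min\{b_i,f+2^j-1\}]$, where the fixed variables contribute $f$ and $j$ variables are unfixed. The ratios $t_i=p_i/w_i$ are almost surely distinct, and the greedy algorithm of Dantzig (1957) gives the optimal totals. At most one of them lies strictly inside its interval, and in that case the knapsack is full.

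- **Rule F** chooses the class whose optimal total lies strictly inside its interval. If there is none, the node has an integer optimum. For box descriptions this includes branching on the fractional variable of a basic solution.
- **Rule G** chooses the class of largest ratio that has an unfixed variable. This is the order of Horowitz and Sahni (1974).

We write w.h.p. for "with probability tending to $1$".

**Proposition 1** *Fix a form, the random model of Section 1, and $\varepsilon>0$. Let $\theta$ be given by (3). Then w.h.p.:*

*(i) every complete tree has at least $n^{\theta-\varepsilon}$ nodes;*

*(ii) every tree grown by Rule F or by Rule G, branching only at nodes of LP value at least $z_{IP}$, has at most $n^{\theta+\varepsilon}$ nodes.*

Best-bound search satisfies the condition in (ii). So does any search that starts with an optimal incumbent.

The reason for (3) is as follows. In suitable units, the number of points of reduced cost at most $E$ is about $\exp(\mathrm{const}\cdot\sqrt{E\,\mathbb E\alpha_b})$. The integrality gap lies at the level where there are about $n$ *distinct* solutions, since one of them must fill the knapsack to within about $1/n$. The tree must separate most of the points below that level, duplicates included. We prove three lemmas that make this precise.

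Let $L=\ln n$. The *critical class* $c$ is defined by
$$0\le s^0<b_cw_c,\qquad\text{where}\quad s^0=W-\sum_{i:\,t_i>t_c}b_iw_i .$$
Put $\lambda=t_c$ and $r_i=p_i-\lambda w_i$. The *default* total $y_i^0$ is $b_i$ if $r_i>0$, and $0$ otherwise. It has a unique representation.

Write $s(y)=W-\sum_iw_iy_i$ for the slack, $z_{LP}$ for the LP value, and $\Delta=z_{LP}-z_{IP}$. Since $z_{LP}=\lambda W+\sum_ib_i\max\{r_i,0\}$, every real $y$ with $0\le y_i\le b_i$ satisfies
$$z_{LP}-\sum_ip_iy_i=\sum_i|r_i|\,|y_i-y_i^0|+\lambda\,s(y).\tag{4}$$

Let $\ell(t)=\max\{w:(w,tw)\in Q\}$, and let $|Q|$ be the area of $Q$. Set
$$\ell=\ell(\lambda),\qquad\kappa=\frac{2\ell}{|Q|},\qquad\xi_i=\kappa n|r_i|,\qquad v_i=w_i\,\mathrm{sign}(r_i).$$
The *cost* of $y$ is $C(y)=\sum_i\xi_i|y_i-y^0_i|$. Its *loss* is $C(y)+\kappa n\lambda s(y)$, which is $\kappa n$ times (4). The least loss of a feasible integer solution is $\kappa n\Delta$. The cost, slack and loss of a point $x$ are those of its totals.

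The *core* consists of the classes $i\ne c$ with $\xi_i\le L^3$. A core class is *cheap* if $\xi_i\le L^{1.1}$. The *local data* are $\lambda$, $w_c$, $b_c$, $s^0$ and the triples $(\xi_i,v_i,b_i)$ of the core.

Let $M$ be $B$ times the largest weight in $Q$. For given $\lambda,w_c,b_c$, define the *reference law* of the remaining local data as follows:

- the $\xi_i$ form a Poisson process of rate $1$ on $[0,L^3]$;
- each $v_i$ is uniform on $[-\ell,\ell]$, and each $b_i$ is distributed as $b$;
- $s^0$ is uniform on $[0,M]$;
- all of these are independent.

**Lemma 1** *There is a constant $\lambda_0>0$ such that $\lambda\to\lambda_0$ in probability. Suppose that a property of the local data holds w.h.p. under the reference law, uniformly in $\lambda\in[\lambda_0/2,2\lambda_0]$, $w_c$ and $b_c$. Then it holds w.h.p. for the random instance.*

**Proof:** The ratio $t_i$ has the bounded density $\ell(t)^2/(2|Q|)$, and $\ell(t)\ge a/\max\{1,t\}$. Consider the nondecreasing function
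$$G(t)=\sum_iw_i\big(\gamma-b_i\mathbf 1[t_i>t]\big).$$
Its variance is $O(n)$ and its mean is $ng(t)$, where
$$g(t)=\gamma\,\mathbb E w_1-\frac{\mathbb E b}{3|Q|}\int_t^\infty\ell(u)^3\,du .$$
The function $g$ increases from a negative to a positive value. Let $\lambda_0$ be its root, near which its slope is bounded below. The ratio $\lambda$ is the point at which $G$ changes sign. By Chebyshev's inequality, for fixed $K$ and large $n$, the critical class exists and $|\lambda-\lambda_0|\le K/\sqrt n$ with probability $1-O(K^{-2})$.

Condition on class $1$, with $|t_1-\lambda_0|\le K/\sqrt n$. Define the local data as if $c=1$. The other classes remain independent.

For small $|r|$, the line $p=\lambda w+r$ meets $Q$ in an interval of weights that starts at $\max\{0,-r/\lambda\}$. Its upper end is a bounded concave function of $r$, so it equals $\ell+O(|r|)$. Thus the image of one class in the core has density $1/(2\ell n)$ in the coordinates $(\xi,v)$, on a set that differs from $[0,L^3]\times[-\ell,\ell]$ by an area $O(L^6/n)$. By the Poisson approximation of the binomial law, the core is within total variation distance $O(L^6/n)$ of its reference law.

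The rectangle $R=[a/2,a]\times[0,\min\{a,a\lambda_0/8\}]$ lies below the line $p=\lambda w$ and, for large $n$, outside the core. With probability $1-e^{-\Omega(n)}$ it contains $\Omega(n)$ classes. Condition on which classes lie in $R$ and on everything except their weights. These weights are independent and uniform on $[a/2,a]$. They enter the local data only through $s^0$, each with coefficient $\gamma$. So $s^0$ has conditional density $O(n^{-1/2})$, the usual bound for a sum of $\Omega(n)$ uniform variables.

The event $c=1$ implies $s^0\in[0,M]$. Hence, given class $1$, the probability that $c=1$ and the property fails is $O(n^{-1/2})\cdot o(1)+e^{-\Omega(n)}$. There are $n$ choices of the class, and $\Pr(|t_1-\lambda_0|\le K/\sqrt n)=O(K/\sqrt n)$. The total failure probability is therefore $O(K^{-2})+K\cdot o(1)$. Let $n\to\infty$ and then $K\to\infty$. ∎

From now on, probabilities concerning the local data are computed under the reference law. The estimates are uniform, because $\lambda$, $\ell$ and $\kappa$ stay between positive constants.

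A *pattern* chooses an element of $X_{b_i}$ for each core class. Its *deviations* are $d_i=|y_i-y_i^0|$, its cost is $\sum_i\xi_id_i$, and its *shift* is $S=\sum_id_iv_i$. If all classes other than $c$ and those of the core take their default totals, the slack is
$$s^0+S-w_cy_c.\tag{5}$$
A pattern is *balanced* if $|S|\le L^{0.6}$.

Since $P_b$ is palindromic, the list of deviations available to a class does not depend on the sign of $v_i$. We label the elements of $X_{b_i}$ accordingly. The patterns, their deviations and their costs then depend only on the pairs $(\xi_i,b_i)$.

**Lemma 2** *Let $A=\frac{\pi^2}6\mathbb E\alpha_b$ and fix $\eta>0$. Then w.h.p.:*

*(a) at most $n^{2\sqrt{A\eta}+o(1)}$ patterns have cost at most $\eta L^2$;*

*(b) there is a family $\mathcal G$ of at least $n^{2\sqrt{A\eta}-o(1)}$ patterns, determined by the pairs $(\xi_i,b_i)$, which deviate only in cheap classes and have cost $(\eta+o(1))L^2$. At least half of them are balanced.*

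**Proof:** Put $\varphi_b(t)=\ln P_b(e^{-t})$ and $\beta=\sqrt{A/\eta}\,/L$. The function $\varphi_b$ and its first two derivatives are $O(e^{-t})$ for $t\ge0$.

For $T\in\{L^{1.1},L^3\}$, let $Z_T$ be the sum of $e^{-\beta\cdot\mathrm{cost}}$ over the patterns that deviate only in classes with $\xi_i\le T$. Then
$$\ln Z_T=\sum_{\xi_i\le T}\varphi_{b_i}(\beta\xi_i).$$
This Poisson sum has mean $A/\beta+o(1)$ and variance $O(L)$. So w.h.p. $\ln Z_T=\sqrt{A\eta}\,L+o(L)$. The number in (a) is at most $e^{\beta\eta L^2}Z_{L^3}$, and $\beta\eta L^2=\sqrt{A\eta}\,L$. This proves (a).

For (b), take $T=L^{1.1}$ and give each of these patterns the mass $e^{-\beta\cdot\mathrm{cost}}/Z_T$. Under this measure the cost has mean and variance
$$\mu=-\sum_{\xi_i\le T}\xi_i\varphi'_{b_i}(\beta\xi_i),\qquad V=\sum_{\xi_i\le T}\xi_i^2\varphi''_{b_i}(\beta\xi_i).$$
Integration by parts gives $\mathbb E\mu=A/\beta^2+o(1)=\eta L^2+o(1)$. Both $\mathrm{Var}\,\mu$ and $\mathbb EV$ are $O(L^3)$.

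Let $\mathcal G$ consist of the patterns whose cost is within $L^{1.6}$ of $\eta L^2$. By the inequalities of Markov and Chebyshev, w.h.p. $\mathcal G$ has mass at least $1/2$. Each member has mass at most $\exp(-2\sqrt{A\eta}\,L+o(L))$, which gives the bound on $|\mathcal G|$.

Finally, w.h.p. there are at most $2L^{1.1}$ cheap classes. Given the $(\xi_i,b_i)$, each shift in $\mathcal G$ then has mean $0$ and variance $O(L^{1.1})$. The expected fraction of unbalanced members is thus $O(L^{-0.1})$, and Markov's inequality completes the proof. ∎

The next lemma supplies the constant in the $\log^2n/n$ law for problem (1). Put
$$A_0=\frac{\pi^2}6\,\mathbb E\Big[\frac b{b+1}\Big],\qquad\eta_0=\frac1{4A_0},\qquad\text{so that}\quad 2\sqrt{A_0\eta_0}=1,\quad 2\sqrt{A\eta_0}=\theta .$$

**Lemma 3** *For every fixed $\delta\in(0,1)$, w.h.p. $(1-\delta)\eta_0L^2\le\kappa n\Delta\le(1+\delta)\eta_0L^2$.*

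**Proof:** The gap does not depend on the form, so we use formulation (1). There $A=A_0$, and distinct patterns have distinct deviation vectors.

A feasible solution of loss below $(1-\delta)\eta_0L^2$ deviates only in the core and in class $c$. By Lemma 2(a), there are at most $n^{\sqrt{1-\delta}+o(1)}$ choices of its pattern and of $y_c$. Its slack (5) must lie in an interval of length $O(L^2/n)$. For each choice this has probability $O(L^2/n)$ with respect to $s^0$. A union bound gives the first inequality.

For the second inequality, take $\mathcal G$ from Lemma 2(b) with $\eta=(1+\delta/2)\eta_0$. Then $|\mathcal G|\ge n$. Given the $(\xi_i,b_i)$, the difference of the shifts of two distinct members has density at most $1/(2\ell)$, since it contains a nonzero integer multiple of some $v_i$. By Markov's inequality, w.h.p. at most $L^{0.1}|\mathcal G|^2/n$ ordered pairs of members, equal pairs included, have shifts within $1/n$ of each other.

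Let $F(z)$ be the number of balanced members with $0\le z+S\le1/n$. Then
$$\int F\ge\frac{|\mathcal G|}{2n},\qquad\int F^2\le\frac{L^{0.1}|\mathcal G|^2}{n^2}.$$
By the Cauchy–Schwarz inequality, $U=\{z:F(z)>0\}$ has measure at least $L^{-0.1}/4$. Moreover $U\subset[-2L^{0.6},2L^{0.6}]$. Hence some interval $I$ of length $\ell/2$ meets $U$ in measure $\Omega(L^{-0.7})$.

We now move $s^0$ into $U$, using classes that are not cheap. Among those with $L^{1.1}<\xi_i\le2L^{1.1}$, w.h.p. at least $L$ have $v_i\in[\ell/4,\ell/2]$ and at least $L$ have $v_i\in[-\ell/2,-\ell/4]$. Steps of this size cannot jump over $I$. So unit deviations in $O(L^{0.6})$ of these classes move the slack from $s^0$ to a point $z\in I$, at cost $O(L^{1.7})$.

The classes with $2L^{1.1}<\xi_i\le3L^{1.1}$ are independent of everything used so far. The number of them with $z+v_i\in U\cap I$ is Poisson with mean $\Omega(L^{0.4})$, so w.h.p. there is one. Deviate by one unit in that class, add a suitable member of $\mathcal G$, and take $y_c=0$. The resulting solution has slack in $[0,1/n]$ and loss $(1+\delta/2+o(1))\eta_0L^2$. ∎

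**Proof of Proposition 1(i):** Fix a small $\delta>0$ and take $\mathcal G$ from Lemma 2(b) with $\eta=(1-2\delta)\eta_0$. Extend each balanced member by default values to a point $x$, which we call a *test point*. There are at least $n^{\theta\sqrt{1-2\delta}-o(1)}$ test points, and each has $|s(x)|\le2L^{0.6}$. They may violate the knapsack constraint, but each lies in the box of some leaf. We show that a leaf of a complete tree contains only $n^{o(1)}$ of them.

Call a cheap class *small* if $w_i<L^{-0.15}$. W.h.p. there are at most $2L^{1.1}$ cheap classes, and at most $L^{0.96}$ of them are small.

Let $x$ be a test point in a leaf. The *target* of class $i$ is the heaviest element of $X_{b_i}$ in that leaf if $s(x)\ge0$, and the lightest one otherwise. Put $h=\lceil2L^{0.75}\rceil$.

Suppose that $x$ differs from its target in $h$ cheap classes that are not small. Move these classes to their targets, obtaining $x'$. The slack changes by at least $hL^{-0.15}\ge2L^{0.6}$, in the direction of the opposite sign. So the segment from $x$ to $x'$ contains a point of slack zero, and this point is feasible for the LP of the leaf. Its loss equals its cost, which is at most
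$$C(x)+hBL^{1.1}=(1-2\delta+o(1))\eta_0L^2<\kappa n\Delta$$
by Lemma 3. The leaf therefore has LP value above $z_{IP}$, a contradiction.

Thus, within a leaf, $x$ is determined by the sign of its slack, its values in the small classes, and its values in fewer than $h$ further cheap classes. With $H=\max_b|X_b|$, the number of possibilities is at most
$$2\,H^{L^{0.96}}\,(2HL^{1.1}+1)^h=n^{o(1)}.$$
The tree has at least $n^{\theta\sqrt{1-2\delta}-o(1)}$ leaves. Since $\delta$ is arbitrary, (i) follows. ∎

Part (i) remains true if reduced-cost fixing and probing are free. Suppose that the algorithm may tighten variable bounds at a node whenever the discarded box is LP-infeasible or has LP value at most $z_{IP}$. Each discarded box contains $n^{o(1)}$ test points, by the same argument. At one node, only $O(L^{1.1})$ such boxes arise from variables of cheap classes. All test points agree on the other variables, so at most one further box contains any of them. Each node therefore disposes of only $n^{o(1)}$ test points.

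**Proof of Proposition 1(ii):** Fix $\delta\in(0,1)$. Let $\mathcal X$ be the set of points of $\prod_iX_{b_i}$ with cost at most $(1+\delta)\eta_0L^2$. They deviate only in the core and in class $c$. By Lemma 2(a), $|\mathcal X|\le n^{\theta\sqrt{1+\delta}+o(1)}$. Three further estimates hold w.h.p.

First, every core class has $w_i\ge L^{-4}$, since the expected number of exceptions is $O(1/L)$.

Second, put $\nu(x)=\min\{n,L^2/|s(x)|\}$. Given the core, (5) shows that $\nu(x)$ has expectation at most $\frac2M\int_0^M\min\{n,L^2/s\}\,ds=O(L^3)$. By Markov's inequality,
$$\sum_{x\in\mathcal X}\nu(x)\le L^4|\mathcal X|.\tag{6}$$

Third, in the original model,
$$\#\{i:|t_i-\lambda|\le u\}=O(L^2+nu)\qquad\text{for all }u\ge0.\tag{7}$$
This is trivial for $u\ge1$. For $u<1$, cover $[0,2\lambda_0+1]$ by $O(n)$ intervals of length $L^2/n$. The ratios have bounded density, so Chernoff's bound shows that w.h.p. every one of these intervals contains $O(L^2)$ ratios.

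Consider a node at which class $i$ is chosen for branching, and let $y$ be its optimal LP totals. The quantity (4) is at most $\Delta$ for this $y$. The *near end* of the interval of a class is its upper end if the ratio of the class exceeds $\lambda$, and its lower end otherwise. We associate with the node a point $x\in\prod_jX_{b_j}$ in its box, with totals $\bar y$:

- under Rule F, take $y$ and move class $i$ to its near end;
- under Rule G, put every class at its near end.

In both cases $C(x)\le C(y)\le\kappa n\Delta$, so $x\in\mathcal X$ by Lemma 3. We claim that either $x$ is the default point or
$$|t_i-\lambda|\le\Delta\max\{L^4,\ 1/|s(x)|\}.\tag{8}$$

- *Rule F.* Here $s(y)=0$, so $|s(x)|=w_i|y_i-\bar y_i|$. By (4), $\Delta\ge|r_i|\,|y_i-\bar y_i|=|t_i-\lambda|\,|s(x)|$.
- *Rule G with $t_i\le\lambda$.* Classes of ratio above $t_i$ are fixed, and $y_j\ge\bar y_j$ for all the others. Hence $s(x)\ge0$, and (4) gives
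$$\Delta\ge(\lambda-t_i)\Big(\sum_jw_j(y_j-\bar y_j)+s(y)\Big)=(\lambda-t_i)\,s(x).$$
- *Rule G with $t_i>\lambda$.* Classes of ratio below $t_i$ have not been branched on, so they take their default values in $x$. If $x$ is not the default point, it deviates in a class $j$ with $t_j\ge t_i$. This class belongs to the core and has $r_j\le\Delta$. Hence $t_i-\lambda\le r_j/w_j\le\Delta L^4$.

The nodes containing a given $x$ lie on one path from the root. On that path each class is branched on at most $B$ times. So the default point is associated with at most $Bn$ nodes. By (7), (8) and $\Delta=O(L^2/n)$, any other $x$ is associated with $O(L^6+\nu(x))$ nodes. By (6), the number of branched nodes is $O(n+L^6|\mathcal X|)$. Since $\theta\ge1$ and $\delta$ is arbitrary, (ii) follows. ∎

## 4 Comparison of the 0-1 Forms

Formulation (1) and the multiple-class form both have exponent $1$. At this level of precision, nothing is lost by passing to Vanderbeck's binary variables.

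For a pure 0-1 form and a constant bound $b$, (2) and (3) give
$$\theta_b^2=\frac{b+1}{2b}\sum_j\frac1{m_j}.\tag{9}$$
For random bounds, $\theta^2$ is the average of the $\theta_b^2$ with weights proportional to $\Pr(b)\,b/(b+1)$. For example, replacing each variable by $b$ identical items gives $\theta_b=\sqrt{(b+1)/2}$.

**Proposition 2** *For the standard transformation, $1\le\theta_b\le5/4$. The lower value occurs exactly when $b+1$ is a power of two, and the upper value exactly when $b=4$. Along the powers of two, $\theta_b\to\sqrt{3/2}$.*

**Proof:** There are $2^k$ binary vectors for $b+1$ totals. Duplicates are thus absent exactly when $b+1=2^k$, which settles the lower value.

With $N=2^{k-1}\le b<2N$, formula (9) reads
$$\theta_b^2=\Big(1+\frac1b\Big)\Big(1-\frac1N+\frac1{2(b+1-N)}\Big).$$
For fixed $N$ this is strictly decreasing in $b$. At $b=N$ it equals
$$\frac32+\frac1{2N}-\frac1{N^2}=\frac{25}{16}-\Big(\frac1N-\frac14\Big)^2 ,$$
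which gives the other two claims. ∎

The standard transformation does badly when its last multiplicity is small. A user restricted to a pure 0-1 knapsack code can repair this by evening out the last two multiplicities. For $b\ge2$, put $D=b+1-2^{k-2}$ and define the *even* transformation by
$$m^*_j=2^{j-1}\quad(j\le k-2),\qquad m^*_{k-1}=\min\{2^{k-2},\lfloor D/2\rfloor\},\qquad m_k^*=D-m^*_{k-1}.$$

**Proposition 3** *For $b\ge2$, the even transformation is a pure 0-1 description. It minimizes $\theta_b$ among all pure 0-1 descriptions, with any number of variables. Its exponent is at most $1+5/(2b)$.*

**Proof:** Let $m_1\le m_2\le\cdots$ be positive integers with sum $b$ and partial sums $\sigma_j$, where $\sigma_0=0$. They represent every total $0,\dots,b$ if and only if $m_j\le\sigma_{j-1}+1$ for all $j$ (Brown, 1961).

Since $2^{k-2}+1\le D\le3\cdot2^{k-2}$, the sequence $m^*$ is nondecreasing. Brown's condition is clear for $j\le k-1$. It holds for $j=k$ because either $m^*_{k-1}=2^{k-2}$ and $m^*_k\le2^{k-1}$, or $m_k^*\le m^*_{k-1}+1$.

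Now take any pure 0-1 description, sorted in this way. Brown's condition gives $\sigma_j\le2^j-1$, so there are at least $k$ terms. Also $\sigma_k\le b$, and $m_{k-1}\le m_k$ gives
$$2\sigma_{k-1}\le\sigma_{k-2}+\sigma_k\le2^{k-2}-1+b .$$
Together these inequalities say that $\sigma_j\le\sigma_j^*$ for all $j\le k$, where $\sigma^*_j$ are the partial sums of $m^*$.

Put $c_j=(m_j^*)^{-2}$ and $c_{k+1}=0$. Convexity of $1/m$ and summation by parts give
$$\sum_{j\le k}\Big(\frac1{m_j}-\frac1{m^*_j}\Big)\ \ge\ \sum_{j\le k}c_j(m_j^*-m_j)\ =\ \sum_{j\le k}(c_j-c_{j+1})(\sigma_j^*-\sigma_j)\ \ge\ 0 .$$
Any further terms only increase (9), so $m^*$ is optimal.

For $k\ge3$, the last two multiplicities are at least $2^{k-3}$. Hence $\sum_j1/m_j^*\le2+2^{3-k}\le2+8/b$, and
$$\theta_b^2\le(1+1/b)(1+4/b)\le\big(1+5/(2b)\big)^2 .$$
The cases $b=2$ and $b=3$ are immediate. ∎

Table 1: *Exponents of the smallest tree for a constant bound $b$. The multiple-class form has exponent $1$ in every row.*

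| $b$ | Standard multiplicities | $\theta_b$ | Even multiplicities | $\theta_b$ |
|---|---|---|---|---|
| 2 | 1, 1 | 1.225 | same | 1.225 |
| 4 | 1, 2, 1 | 1.250 | same | 1.250 |
| 5 | 1, 2, 2 | 1.095 | same | 1.095 |
| 6 | 1, 2, 3 | 1.034 | same | 1.034 |
| 7 | 1, 2, 4 | 1 | same | 1 |
| 8 | 1, 2, 4, 1 | 1.244 | 1, 2, 2, 3 | 1.146 |
| 9 | 1, 2, 4, 2 | 1.118 | 1, 2, 3, 3 | 1.097 |
| 16 | 1, 2, 4, 8, 1 | 1.236 | 1, 2, 4, 4, 5 | 1.081 |
| 64 | 1, 2, …, 32, 1 | 1.228 | 1, 2, …, 16, 16, 17 | 1.022 |

The loss is not caused only by interchangeable variables. For $b=6$ the multiplicities are all different. For $b=4$, merging the two unit items into one variable with range $\{0,1,2\}$ still leaves $\theta^2=55/48$, by (2).

For bounds uniform on $\{5,\dots,10\}$, as in Vanderbeck's experiment, the exponents are about $1.097$ for the standard form, $1.075$ for the even form and $1$ for the multiple-class form. With real data, the advantage of his form therefore grows polynomially in $n$. He attributed the decline that he observed to the fixed range of his integer coefficients, and our result is consistent with that explanation. It does not cover such integer data, and its error terms are too large to predict his percentages.

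The lower bound applies to every search order, including the depth-first algorithm of that experiment. For depth-first search, we have proved the matching upper bound only when the search starts with an optimal incumbent. We have not determined its exponent on the standard form when it starts without one.
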